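\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{On Small-Sample, Small-Memory Methods for Corrupted Linear Systems: A Superpolynomial Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampled quantile Kaczmarz methods solve a corrupted linear system in $n$ unknowns while reading a few random equations per iteration and storing little more than the iterate. Their guarantees require the corruption rate to be small relative to a ratio of singular values. We show that, without such a requirement, no update rule of this kind has polynomial complexity. Fix any corruption rate $\beta\in(0,1/4)$ and a large odd $d\le c\log n/\log\log n$, where $c=c(\beta)>0$. Suppose a method reads at most $n^{c/d}$ uniformly sampled equations per iteration and keeps at most $n^{1+c/d}$ bits between iterations. Then, on some system with $n^d$ rows and adversarial corruptions, it needs more than $n^{cd}$ iterations to reach relative error $1/2$. On the same system, Randomized Kaczmarz restricted to the uncorrupted rows needs $O(n)$ iterations, and $O(n)$ random equations determine the solution. The bound uses no computational assumption. Its proof rests on a new pseudorandomness theorem for Markov chains that have many states but retain little information about their input.
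\end{abstract}

\section{Introduction}

Row-action methods are attractive for very large linear systems because a step touches only a few equations and only one vector is carried to the next step. Large systems are also those in which corrupted measurements are hardest to find by inspection. Much recent work therefore asks whether these methods can be made robust without giving up their low cost.

Quantile-based methods decide whether to trust an equation by comparing its residual with other residuals. The number of residuals needed for this has fallen from all of them, to a fixed fraction, to a logarithmic number. These results assume that the corruption rate is small relative to the conditioning of the matrix. It is natural to hope that a better update rule would remove this assumption at a moderate price in iterations.

We show that the price is superpolynomial. This holds on sufficiently tall systems, at every fixed corruption rate, for all methods that sample $n^{o(1)}$ equations uniformly per iteration and retain $n^{1+o(1)}$ bits, however much computation they perform.

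\section{Problem setup and related literature}

Let $A\in\R^{m\times n}$ have unit rows $\ve a_1,\dots,\ve a_m$. We observe $\hat{\ve b}=A\ve x+\ve c$, where $\ve c$ is arbitrary subject to $\|\ve c\|_0\le\beta m$, and we seek $\ve x$. When $\ve c=\ve 0$, Randomized Kaczmarz (RK) reduces the expected squared error by the factor $1-\sigma_{\min}^2(A)/m$ per step \cite{SV}. With corruptions, the relevant quantity is
\[
\sigma_{\rho}(A)=\min_{|I|\ge\rho m}\ \min_{\|\ve z\|=1}\|A_I\ve z\|.
\]

Quantile RK was introduced in \cite{HNRS} and analyzed for deterministic matrices in \cite{Stein}. Haddock, Ma and Rebrova \cite{HMR} compute the $q$-quantile from $\alpha m$ sampled residuals. With $\kappa=\sigma_{\max}^2(A)/\sigma^2_{\alpha q-\beta}(A)$ and $\Delta=\alpha(1-q)-\beta>0$, they prove linear convergence when
\begin{equation}\label{eq:hmr}
\frac{\beta}{\alpha q}+\kappa\Big(2\sqrt{\beta/\Delta}+\beta/\Delta\Big)<1 .
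\end{equation}
They ask for a theory of much smaller samples, and suggest that bounded corruptions may make such samples viable. For bounded $\kappa$ and small enough $\beta$, Cai, Chen, Ma and Wu \cite{CCMW} show that a sample of order $\log N/\log(1/\beta)$ is necessary and sufficient for $N$ iterations of quantile RK. Explicit constants for a streaming model appear in \cite{BCC}, and \cite{Inf} obtains infinite-horizon convergence with samples of order $\log m/\log(1/\beta)$. The lower bounds in \cite{CCMW,Inf} concern the particular algorithms studied there.

For robust regression with Gaussian covariates, there are statistical query and low-degree lower bounds of up to order $n^2$ samples \cite{DKS19,ABCS}. In particular, \cite{ABCS} gives evidence that a joint assumption on the corruption rate and the conditioning is needed below that sample size.

Lower bounds that assume only limited memory are known for parity learning \cite{Raz}, for uncorrupted regression at high accuracy \cite{SSV}, and for certain problems with a hidden non-Gaussian direction \cite{DH,MST}. In the last family, the exponent is governed by the number of Gaussian moments matched along the hidden direction. This number is small for a linear system with few corruptions. The uncorrupted equations create an atom, and a law with an atom of mass above $2/3$ cannot match four Gaussian moments. So these results do not directly give superpolynomial bounds in our setting.

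Theorem~\ref{thm:main} gives such a bound. We build on two known ideas. One is to hide a direction by moment matching \cite{DKS17} and then pass to polynomial features, as Diakonikolas and Kane do for halfspaces \cite{DK}. The other is that bounded independence plus noise fools branching programs with few states, due to Haramaty, Lee and Viola \cite{HLV} and Forbes and Kelley \cite{FK}. Our methods have far too many states for those theorems. The main new step, Theorem~\ref{thm:fool}, replaces the number of states by the information that a state holds about the input.

\section{Subsampled Methods}

Algorithm~\ref{alg:generic} defines the class of methods that we study. The maps $f_1,\dots,f_N,f_{\rm out}$ are arbitrary measurable functions. They may depend on all problem parameters and on a random seed $\omega$ of unlimited length. The sampled equations are supplied as exact real numbers. Only the state passed between iterations is finite.

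\begin{algorithm}
\caption{Subsampled method with sample size $\lambda$ and $S$ bits of state}\label{alg:generic}
\begin{algorithmic}[1]
\State $M_0=\ve 0\in\{0,1\}^S$
\For{$k=1,\dots,N$}
\State Draw a uniform subset $\tau_k\subset[m]$ of size $\lambda$
\State $M_k=f_k\big(M_{k-1},(i,\ve a_i,\hat b_i)_{i\in\tau_k},\omega\big)\in\{0,1\}^S$
\EndFor
\State \Return $\hat{\ve x}=f_{\rm out}(M_N,\omega)$
\end{algorithmic}
\end{algorithm}

The small-sample methods of \cite{HMR,CCMW} have this form with $S=n\,\mathrm{polylog}(n)$ when the iterate is stored with $\mathrm{polylog}(n)$ bits per entry. So do variants that add momentum, averaging, clipping, restarts or a running quantile estimate. Methods that store a flag for every row, or choose which rows to revisit, are not covered.

\section{Theoretical Guarantees}

We first state the main result. Lemma~\ref{lem:leak} then bounds the information held by a state, and Lemma~\ref{lem:transfer} leads to the pseudorandomness result, Theorem~\ref{thm:fool}. Lemmas~\ref{lem:couple}--\ref{lem:system} construct the hard systems.

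\begin{theorem}\label{thm:main}
For every $\beta\in(0,1/4)$ there are $c_0,C_0>0$ with the following property. Let $n\ge C_0$, let $d$ be odd with $C_0\le d\le c_0\log n/\log\log n$, and let $m\ge n^d$. Take any instance of Algorithm~\ref{alg:generic} with
\[
\lambda\le n^{c_0/d},\qquad S\le n^{1+c_0/d},\qquad N\le n^{c_0d}.
\]
Then there are a row-normalized $A\in\R^{m\times n}$, a solution $\ve x\ne\ve 0$ and a corruption $\ve c$ satisfying
\begin{equation}\label{eq:class}
\begin{aligned}
\|\ve c\|_0&\le\beta m, & \|\ve c\|_\infty&\le2\|\ve x\|,\\
\sigma_\beta^2(A)&\ge c_0\,m/n, & \sigma_{\max}^2(A)&\le d^{5d}\,m/n,
\end{aligned}
\end{equation}
on which
\[
\PP\big(\|\hat{\ve x}-\ve x\|\le\tfrac12\|\ve x\|\big)\le\tfrac1{10}.
\]
\end{theorem}

\begin{remark}\label{rem:easy}
Systems satisfying \eqref{eq:class} are easy in two other senses. First, RK on the uncorrupted rows contracts at the rate $1-c_0/n$, whatever $d$ is. Second, $\ve x$ satisfies at least $3m/4$ equations, while any other vector satisfies fewer than $2\beta m<m/2$. Hyperplanes have VC dimension $O(n)$. By the VC inequality \cite{Ver}, with high probability $\ve x$ is the unique vector satisfying the most equations in one sample of size $O(n)$.
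\end{remark}

In the hard systems, each row has a long block $\ve g_i$ and a short block of polynomial features. The long block of $\ve x$ is a random unit vector $\ve v$, and $\ve g_i$ is standard Gaussian on $\ve v^\perp$. If the numbers $w_i=\langle\ve g_i,\ve v\rangle$ were independent standard Gaussians, the data would say nothing about $\ve v$. The equations rule this out, but a few corruptions make any $n^{\Theta(1/d)}$ of the $w_i$ almost independent. A method that does not know $\ve v$ must spend about $n$ bits to remember one bit about the $w_i$, and so it cannot detect their dependence.

Below, $\gamma$ is the standard Gaussian law on $\R$, and $T=\lambda N$. The letter $C$ denotes constants that depend at most on $\beta$ and on the noise parameter $\eta$, which will be fixed in terms of $\beta$.

\subsection{Information held by a state}

\begin{lemma}\label{lem:leak}
Let $G\in\R^{T\times n_0}$ have i.i.d.\ standard Gaussian entries, and let $M(G)\in\{0,1\}^S$ have law $Q$. Let $F_{\ve v}(\cdot|\ve w)$ be its law given $G\ve v=\ve w$. Suppose $1\le\zeta\le n_0$ and $\ell\ge C\zeta(1+S/n_0)$. Then, for an independent uniform unit vector $\ve v$,
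\[
\PP\big(F_{\ve v}(M(G)\,|\,G\ve v)>e^\ell Q(M(G))\big)\le e^{-\zeta}.
\]
\end{lemma}

\begin{proof}
Let $E_{M,\ve v}=\{\ve w:F_{\ve v}(M|\ve w)>e^\ell Q(M)\}$. By Markov's inequality, $\gamma^T(E_{M,\ve v})\le e^{-\ell}$. We must bound $\E\,a(G)$, where $a(G)=\PP_{\ve v}(G\ve v\in E_{M(G),\ve v})$.

Draw $R=\lfloor n_0/\zeta\rfloor$ independent uniform unit vectors $\ve v_j$. For an absolute constant $\Gamma\ge1$, their Gram matrix has norm at most $\Gamma$, except with probability $e^{-2n_0}$ \cite[Thm.~4.6.1]{Ver}.

We use the Gaussian H\"older inequality \cite{CDP}: if standard Gaussian vectors $X_j$ are jointly Gaussian with joint covariance at most $\Gamma I$, then $\E\prod_j\phi_j(X_j)\le\prod_j(\E\phi_j(X_j)^\Gamma)^{1/\Gamma}$ for $\phi_j\ge0$. Apply it to $X_j=G\ve v_j$ and the indicators of $E_{M,\ve v_j}$, and sum over $M$. This gives
\[
\E\,a(G)^R\le e^{-2n_0}+2^Se^{-R\ell/\Gamma}\le2e^{-2n_0}\le e^{-n_0}.
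\]
Hence $\E\,a(G)\le e^{-n_0/R}\le e^{-\zeta}$.
\end{proof}

\subsection{Fooling chains that hold little information}

In this subsection, functions on $\R^T$ are bounded, measurable and defined at every point. The expectation $\E$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\gamma^T$, and $\|\cdot\|_\infty$ is the supremum. A function has \emph{degree} at most $j$ if it is a finite sum of functions of at most $j$ coordinates each.

Let $\E_i$ integrate out coordinate $i$. We have the orthogonal decomposition $f=\sum_{U\subset[T]}f_U$, where $f_U=\prod_{i\in U}(I-\E_i)\prod_{i\notin U}\E_if$. Write $f^{\le j}=\sum_{|U|\le j}f_U$. The noise operator $\cN_\theta f=\sum_Ue^{-\theta|U|}f_U$ averages $f$ after independently resampling each coordinate with probability $1-e^{-\theta}$. Orthogonality and the bound $\|f_U\|_\infty\le2^{|U|}\|f\|_\infty$ give
\begin{equation}\label{eq:basic}
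\begin{aligned}
\|\cN_\theta f-(\cN_\theta f)^{\le j}\|_2&\le e^{-\theta j}\|f\|_2,\\
\|f^{\le j}\|_\infty&\le(3T)^j\|f\|_\infty .
\end{aligned}
\end{equation}

Call a law $\cD$ on $\R^T$ \emph{$(r,\varepsilon)$-independent} if
\[
|\E_\cD Y-\E Y|\le\varepsilon\|Y\|_1
\quad\text{whenever }\deg Y\le r .
\]
For $\varepsilon\le1$, applying this to $Y^2$ transfers $L^2$ bounds from $\gamma^T$ to $\cD$. We need to transfer $L^1$ bounds, although $|Y|$ need not have low degree. The next lemma does so by writing a noisy nonnegative function approximately as an average of squares.

\begin{lemma}\label{lem:transfer}
Let $1/\eta$ and $R\ge\max\{2,\log(3T)\}$ be positive integers, and put $J=8R^4/\eta^2$. Let $\cD$ be $(r,1)$-independent with $r\ge2J$. For every $f$ and every $P$ of degree at most $r/2$,
\[
\E_\cD|P|\le2\|f\|_1+2\|P-\cN_\eta f\|_2+3e^{-R}\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
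First let $0\le f\le1$. Put $\theta=\eta/R$ and $f_0=f$, and define
\[
u_i=\cN_\theta f_i,\qquad f_{i+1}=u_i-4^iu_i^2 .
\]
By induction, $f_i$ and $u_i$ take values in $[0,4^{-i}]$. Unwinding the recursion gives
\begin{equation}\label{eq:squares}
\cN_\eta f=f_R+\sum_{i=0}^{R-1}4^i\,\cN_{(R-1-i)\theta}(u_i^2).
\end{equation}
In particular, $\sum_i4^i\E u_i^2\le\E f$.

Let $j=2R^2/\eta$, $p_i=u_i^{\le j}$ and $p_i'=u_i^{\le J/2}$. Then $\theta j=2R$ and $\theta J/2=2Rj$. Since $u_i^2-p_ip_i'=u_i(u_i-p_i)+p_i(u_i-p_i')$, \eqref{eq:basic} yields
\begin{align*}
\|u_i^2-p_ip_i'\|_2&\le16^{-i}\big(e^{-2R}+(3T)^je^{-2Rj}\big)\\
&\le2\cdot16^{-i}e^{-2R}.
\end{align*}
Let $Y$ be the sum over $i$ in \eqref{eq:squares} with $u_i^2$ replaced by $p_ip_i'$. Let $Z$ be the same sum with $u_i^2$ replaced by $(p_i^2+p_i'^2)/2$. Both have degree at most $J$, and $|Y|\le Z$ everywhere. Moreover $\E Z\le\E f$ and
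\[
\|\cN_\eta f-Y\|_2\le4^{-R}+\tfrac83e^{-2R}\le e^{-R}.
\]

For general $f$, rescale and treat the positive and negative parts separately. We obtain $|Y|\le Z$, both of degree at most $J$, with $\E Z\le\|f\|_1$ and $\|\cN_\eta f-Y\|_2\le2e^{-R}\|f\|_\infty$. The functions $Z$ and $(P-Y)^2$ are nonnegative and have degree at most $r$. Therefore
\begin{align*}
\E_\cD|P|&\le\E_\cD Z+\big(\E_\cD(P-Y)^2\big)^{1/2}\\
&\le2\|f\|_1+\sqrt2\,\|P-Y\|_2,
\end{align*}
and the triangle inequality finishes the proof.
\end{proof}

Now split $\ve w\in\R^T$ into $N$ blocks of length $\lambda$. Consider a Markov chain on any finite set, whose $k$th transition matrix $\Pi_k$ is a function of the $k$th block. Its law at time $k$ is the row vector $F_k(\ve w)=F_0\Pi_1\cdots\Pi_k$, with $F_0$ fixed. Define
\[
Q_k=\E F_k,\qquad \varepsilon_k=\E\,\big|(F_k-e^\ell Q_k)_+\big|_1 ,
\]
where $|\cdot|_1$ sums absolute values over the states. Thus $\varepsilon_k$ is small if the state rarely holds more than $\ell$ nats about an i.i.d.\ input.

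\begin{theorem}\label{thm:fool}
Let $1/\eta$ and $\ell\ge\log(3T)$ be positive integers. Let $\cD$ be $(r,\varepsilon)$-independent, with $\varepsilon\le1$ and $r\ge2\lambda+1296\,\ell^4/\eta^2$. Then, whatever the number of states,
\[
d_{\rm TV}\big(\E_\cD\,\cN_\eta F_N,\ Q_N\big)\le2\varepsilon+7\sum_{k=1}^N(\varepsilon_k+e^{-\ell}).
\]
\end{theorem}

\begin{proof}
Write $\cN=\cN_\eta$, and take $R=3\ell$ in Lemma~\ref{lem:transfer}, so that $r\ge2(J+\lambda)$. Inequalities, minima and the operators above act entrywise. We telescope over time as in \cite{FK}, after truncating the chain.

\emph{Truncation.} Let $\tilde F_k=\min(F_k,e^\ell Q_k)$. The vector $Q_{k-1}\Pi_k$ is the conditional expectation of $F_k$ given block $k$. Multiply each column of $\Pi_k$ by a factor in $[0,1]$, depending only on that block, to obtain $\tilde\Pi_k$ with
\begin{equation}\label{eq:kernel}
Q_{k-1}\tilde\Pi_k=\min(Q_{k-1}\Pi_k,\ e^\ell Q_k).
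\end{equation}
Independence of the blocks and Jensen's inequality give
\[
\E|F_{k-1}(\Pi_k-\tilde\Pi_k)|_1=\E|Q_{k-1}(\Pi_k-\tilde\Pi_k)|_1\le\varepsilon_k .
\]
So $e_k=\tilde F_{k-1}\tilde\Pi_k-\tilde F_k$ satisfies, with $\varepsilon_0=0$,
\begin{equation}\label{eq:defect}
\E|e_k|_1\le\varepsilon_{k-1}+2\varepsilon_k,\qquad |e_k|\le e^{2\ell}Q_k .
\end{equation}

\emph{One step.} Let $Y_k=(\cN\tilde F_k)^{\le J}$. It depends only on the first $k$ blocks, and $Y_0=F_0$. By \eqref{eq:basic}, for every state $M$,
\begin{equation}\label{eq:approx}
\|Y_k(M)-\cN\tilde F_k(M)\|_2\le e^{-2\ell}Q_k(M).
\end{equation}
The vector $P_k=Y_{k-1}\,\cN\tilde\Pi_k-Y_k$ has degree at most $J+\lambda$. Since $\tilde F_{k-1}$ and $\tilde\Pi_k$ depend on disjoint coordinates,
\[
P_k-\cN e_k=(Y_{k-1}-\cN\tilde F_{k-1})\,\cN\tilde\Pi_k-(Y_k-\cN\tilde F_k).
\]
For the first term, fix block $k$ and apply Minkowski's inequality, \eqref{eq:approx}, and the bound $Q_{k-1}\cN\tilde\Pi_k\le e^\ell Q_k$ from \eqref{eq:kernel}. For the second, apply \eqref{eq:approx}. We get
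\[
\|P_k(M)-\cN e_k(M)\|_2\le2e^{-\ell}Q_k(M).
\]
Use Lemma~\ref{lem:transfer} for each $M$, together with \eqref{eq:defect}, and sum:
\begin{equation}\label{eq:step}
\E_\cD|P_k|_1\le2\varepsilon_{k-1}+4\varepsilon_k+7e^{-\ell}.
\end{equation}

\emph{Telescoping.} Let $V=F_0(\cN\tilde\Pi_1)\cdots(\cN\tilde\Pi_N)$, so that $V\le\cN F_N$. At every point,
\[
V-Y_N=\sum_{k=1}^NP_k(\cN\tilde\Pi_{k+1})\cdots(\cN\tilde\Pi_N).
\]
These matrices are substochastic, so $|V-Y_N|_1\le\sum_k|P_k|_1$. By $(r,\varepsilon)$-independence and \eqref{eq:approx},
\[
|\E_\cD Y_N-\E Y_N|_1\le\varepsilon\,\E|Y_N|_1\le2\varepsilon .
\]
Also $\E Y_N=\E\tilde F_N$ is within $\varepsilon_N$ of $Q_N$. With \eqref{eq:step}, this bounds $|\E_\cD V-Q_N|_1$ by the stated quantity. Finally, the total variation distance equals $|(Q_N-\E_\cD\cN F_N)_+|_1$, which is at most $|Q_N-\E_\cD V|_1$.
\end{proof}

\subsection{The hard systems}

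The next lemma provides a relation of degree $d$ that almost always holds, but is invisible to moments of order up to about $d^2$. Let $h_j$ be the Hermite polynomials, orthonormal for $\gamma$.

\begin{lemma}\label{lem:couple}
For $\eta\in(0,1/10)$ there are $c_1,C>0$ such that, for every $d\ge C$, some odd polynomial $p$ of degree at most $d$ with $\|p\|_{L^2(\gamma)}\le d^d$ has the following property. For each $|y|\le\eta$ there is a coupling $(t,\xi)$ of two standard Gaussians with
\[
\PP(\xi+p(t)\ne y)\le5\eta ,
\]
for which the conditional law $\nu_\xi$ of $t$ almost surely satisfies
\[
\int h_j\,d\nu_\xi=0\ \ (1\le j\le c_1d^2),\qquad \sup_j\int|h_j|\,d\nu_\xi\le C .
\]
\end{lemma}

\begin{proof}
Let $\Theta$ be uniform on $[0,\pi]$. The increasing map that sends the law of $\cos\Theta$ to $\gamma$ is odd and smooth on $(-1,1)$, with positive derivative. Approximate it in $C^1$ on a large compact subinterval by an odd polynomial $p_0$. By change of variables, we can arrange that the law of $p_0(\cos\Theta)$ is within $\eta$ of $\gamma$ in total variation.

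Choose $a\ge1$ with $\gamma([-a,a])\ge1-\eta$. Let $D$ be the largest odd integer with $D\deg p_0\le d$, let $\mathsf T_D$ be the Chebyshev polynomial, and put
\[
p(t)=p_0\big(\mathsf T_D(t/2a)\big).
\]
Then $|p(t)|\le C(1+|t|)^d$, which gives the norm bound for large $d$.

Write $t=2a\cos\vartheta$. The ranges $\vartheta\in[j\pi/D,(j+1)\pi/D]$ divide $[-2a,2a]$ into intervals of length at most $2\pi a/D$. Call those that meet $[-a,a]$ \emph{cells}. If $t\sim\gamma$ is conditioned on a cell, the density of $\vartheta$ is constant up to a factor $1+O(1/D)$, and $p(t)=p_0(\cos D\vartheta)$. So for large $d$, the conditional law of $y-p(t)$ is within $3\eta$ of $\gamma$.

On each cell, draw $\xi\sim\gamma$ maximally coupled with $y-p(t)$. Off the cells, draw $\xi\sim\gamma$ independently of $t$. The relation then fails with probability at most $4\eta$. The conditional law $\nu^0_\xi$ of $t$ gives each cell its Gaussian mass and equals $\gamma$ off the cells. Hence, for a polynomial $P$ of degree at most $L$,
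\begin{align*}
\Big|\int P\,d(\nu^0_\xi-\gamma)\Big|&\le\sum_{\text{cells }I}\gamma(I)\int_I|P'(t)|\,dt\\
&\le\frac CD\int|P'|\,d\gamma\le\frac{C\sqrt L}{D}\int|P|\,d\gamma .
\end{align*}
The last step is Freud's inequality $\|P'\|_{L^1(\gamma)}\le C\sqrt L\,\|P\|_{L^1(\gamma)}$ \cite{Freud}. Take $L=\lfloor c_1d^2\rfloor$, with $c_1$ so small that $C\sqrt L/D\le\eta/2$.

By the Hahn--Banach theorem, some $e_\xi$ with $|e_\xi|\le\eta/2$ satisfies $\int Pe_\xi\,d\gamma=\int P\,d(\nu_\xi^0-\gamma)$ for all these $P$. Choosing the one of least $L^2$ norm makes it measurable in $\xi$. Since $\nu^0_\xi$ averages to $\gamma$, we may subtract from $e_\xi$ its average over $\xi$ without changing these identities. Now $|e_\xi|\le\eta$. Define
\[
\nu_\xi=(1-\eta)\nu^0_\xi+\big(\eta-(1-\eta)e_\xi\big)\gamma .
\]
Both terms are nonnegative. This is a probability law that matches $L$ Gaussian moments and averages to $\gamma$. It therefore defines a coupling, whose failure probability is at most $5\eta$. Outside $[-2a,2a]$ we have $\nu_\xi\le2\gamma$. Inside, Cram\'er's inequality $|h_j(t)|\le2e^{t^2/4}$ applies. Together these bound $\int|h_j|\,d\nu_\xi$.
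\end{proof}

\begin{lemma}\label{lem:indep}
Fix $y_1,\dots,y_T\in[-\eta,\eta]$ and unit vectors $\ve u_1,\dots,\ve u_T\in\R^H$ with $|\langle\ve u_i,\ve u_j\rangle|\le\mu$ for $i\ne j$. Let $\ve s$ be standard Gaussian in $\R^H$, and put $t_i=\langle\ve u_i,\ve s\rangle$. Given $\ve s$, draw each $\xi_i$ independently from the law of $\xi$ given $t=t_i$ in Lemma~\ref{lem:couple}, with $y=y_i$. Suppose $r\ge2$, $r\mu\le1/4$, and $\delta:=C(r\mu)^{c_1d^2/2}\le1/T$. Then the law $\cD$ of $(\xi_i)$ is $(r,2\delta T)$-independent.
\end{lemma}

\begin{proof}
Let $|W|\le r$. The covariance of $t_W$ has eigenvalues in $[3/4,5/4]$, so its density with respect to $\gamma^W$ is square integrable. This density has the expansion
\[
\sum_{\ve j}c_{\ve j}\prod_{i\in W}h_{j_i}(t_i),\qquad c_{\ve j}=\E\prod_{i\in W}h_{j_i}(t_i).
\]
By Wick's formula \cite{Janson}, $c_{\ve j}$ is a sum over pairings, with nonnegative weights, of products of $|\ve j|/2$ off-diagonal covariances, where $|\ve j|=\sum_ij_i$. Compare it with the case in which all $t_i$ equal one Gaussian $t$. H\"older's inequality and the hypercontractive bound $\|h_j\|_{L^r(\gamma)}\le r^{j/2}$ \cite{Janson} give
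\[
|c_{\ve j}|\le\mu^{|\ve j|/2}\,\E\prod_{i\in W}h_{j_i}(t)\le(r\mu)^{|\ve j|/2}.
\]
By Cram\'er's inequality, the expansion thus converges locally uniformly and holds at every point.

The density of $\xi_W$ is the integral of this expansion against $\bigotimes_i\nu_{\xi_i}$. Lemma~\ref{lem:couple} justifies integrating term by term. Grouping terms by the support $U$ of $\ve j$, we write the result as $\sum_{U\subset W}\rho_U(\xi_U)$, with $\rho_\emptyset=1$. Each $\rho_U$ does not depend on $W$ and has mean zero in each of its variables. Also
\[
|\rho_U|\le\Big(C\sum_{j>c_1d^2}(r\mu)^{j/2}\Big)^{|U|}\le\delta^{|U|}.
\]
It follows that $\E_\cD Y=\E[\rho Y]$ whenever $\deg Y\le r$, where $\rho=\sum_{|U|\le r}\rho_U$. Finally, $|\rho-1|\le(1+\delta)^T-1\le2\delta T$.
\end{proof}

We now define a random system. Put
\[
1/\eta=\lceil2000/\beta\rceil,\qquad H=\lfloor n^{1/(2d)}\rfloor,\qquad B=d^{2d}.
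\]
Consider the homogeneous polynomials of degree $d$ on the unit sphere of $\R^H$, with its uniform probability measure. Let $\psi(\ve u)\in\R^K$ list an orthonormal basis of this space. Then $K\le H^d\le\sqrt n$, and $\|\psi(\ve u)\|^2=K$ by rotation invariance. For small $c_0$ we have $B^2K\le n$. Let $n_0=n-K$.

Since $p$ and $d$ are odd, multiplying monomials by powers of $\|\ve u\|^2$ shows that
\[
p(\langle\ve u,\ve s\rangle)=\langle\psi(\ve u),\ve x_{\ve s}\rangle
\]
on the sphere, for some $\ve x_{\ve s}\in\R^K$. Draw a uniform unit vector $\ve v\in\R^{n_0}$ and an independent standard Gaussian $\ve s\in\R^H$. The solution is $\ve x=(\ve v,\ve x_{\ve s}/B)$. Given $(\ve v,\ve s)$, generate the equations independently as follows.
\begin{enumerate}
\item Draw $\ve u_i$ uniformly on the sphere and, independently, $y_i$ uniformly from $\{\eta^2,2\eta^2,\dots,\eta\}$.
\item Draw $\xi_i$ as in Lemma~\ref{lem:indep}. Let $w_i=\xi_i$ with probability $e^{-\eta}$, and otherwise draw $w_i\sim\gamma$ afresh.
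\item Let $\ve g_i=w_i\ve v+\ve g_i^\perp$, where $\ve g_i^\perp$ is an independent standard Gaussian vector in $\ve v^\perp$.
\item With $\tilde{\ve a}_i=(\ve g_i,B\psi(\ve u_i))$, put $\ve a_i=\tilde{\ve a}_i/\|\tilde{\ve a}_i\|$ and $\hat b_i=y_i/\|\tilde{\ve a}_i\|$.
\end{enumerate}
Let $\ve c=\hat{\ve b}-A\ve x$. Equation $i$ is uncorrupted exactly when $w_i+p(\langle\ve u_i,\ve s\rangle)=y_i$.

\begin{lemma}\label{lem:system}
For small $c_0$ and large $C_0$, and $n,d,m$ as in Theorem~\ref{thm:main}, this system satisfies \eqref{eq:class} and $\|\ve x\|\le\sqrt2$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Averaged over $\ve s$, an equation is corrupted with probability at most $6\eta$. Also $\E w_i^2=1$ and $\E\|\ve x_{\ve s}\|^2\le d^{2d}$. By Markov's inequality, with probability at least $0.97$,
\[
\PP(c_i\ne0\,|\,\ve s)\le600\eta,\quad\E[w_i^2|\ve s]\le100,\quad\|\ve x_{\ve s}\|\le B .
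\]
Fix such an $\ve s$ and any $\ve v$. The rows are now i.i.d., and $1\le\|\ve x\|\le\sqrt2$. With probability $1-o(1)$ we have $\|\ve c\|_0\le\beta m$. Since $\|\tilde{\ve a}_i\|\ge1$, we always have $|c_i|\le\eta+\|\ve x\|\le2\|\ve x\|$.

\emph{Largest singular value.} For unit $\ve z$, we have $\E\langle\tilde{\ve a}_i,\ve z\rangle^2\le3(101+B^2)$. Moreover, $\|\ve g_i^\perp\|^2\in[n/4,2n]$ except with probability $e^{-\Omega(n)}$. Thus $\|\E\,\ve a_i\ve a_i^\top\|\le CB^2/n$. The mean squared Frobenius distance from $A^\top A/m$ to this matrix is at most $1/m\le n^{-3}$. So $\sigma^2_{\max}(A)\le d^{5d}m/n$ with probability $1-o(1)$.

\emph{Restricted smallest singular value.} The Carbery--Wright inequality \cite{CW} states that
\begin{equation}\label{eq:cw}
\PP\big(|P|\le\epsilon\,(\E P^2)^{1/2}\big)\le Cd\,\epsilon^{1/d}
\end{equation}
for a nonzero polynomial $P$ of degree $d$ in a Gaussian vector. For homogeneous $P$, it also holds on the sphere, with a larger $C$. Indeed, the Gaussian radius $\varrho$ is independent of the direction, and $\varrho^d\le2(\E\varrho^{2d})^{1/2}$ with probability at least $3/4$.

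Write a unit vector as $\ve z=z_0\ve x+(\ve z_1,\ve z_2)$ with $\ve z_1\perp\ve v$. Then $|z_0|\le1$ and $\|\ve z_1\|\le1$, and one of $|z_0|,\|\ve z_1\|,\|\ve z_2\|$ is at least $1/4$. On an uncorrupted row, $\langle\tilde{\ve a}_i,\ve z\rangle$ equals
\[
X=z_0y_i+\langle\ve g_i^\perp,\ve z_1\rangle+B\langle\psi(\ve u_i),\ve z_2\rangle .
\]
We study $X$ without conditioning on the row being uncorrupted, so its three terms are independent.

If $|z_0|\ge1/4$ or $\|\ve z_1\|\ge1/4$, the corresponding term lies in any given interval of length $\eta^2/5$ with probability at most $\eta$. Suppose instead that $\|\ve z_2\|\ge1/4$. The sum of the first two terms exceeds $2/\eta$ in absolute value with probability at most $\eta$. By \eqref{eq:cw}, the third is at most $3/\eta$ in absolute value with probability at most $Cd(12/(\eta B))^{1/d}\le\eta$, for large $d$. In all cases, $\PP(|X|\le\eta^2/10)\le2\eta$.

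For large $n$, we also have $\|\tilde{\ve a}_i\|^2\le4n$ except with probability $\eta$. Therefore
\[
\PP\Big(|\langle\ve a_i,\ve z\rangle|\le\frac{\eta^2}{20\sqrt n}\Big)\le603\eta<\frac\beta3 .
\]
Slabs have VC dimension $O(n)$. So with probability $1-o(1)$, for every unit $\ve z$, at most $\beta m/2$ rows lie in this slab. It follows that $\sigma_\beta^2(A)\ge\beta\eta^4m/(800n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0\le\min\{1/400,c_1/200\}$, small enough for Lemma~\ref{lem:system}. All $o(1)$ terms are uniform in $d$, $m$ and the method as $n\to\infty$. The range of $d$ gives
\[
\log n\le n^{c_0/d},\quad H\ge n^{1/(3d)},\quad T\le n^{2c_0d}\le e^{(\log n)^2/2}.
\]

Run the method on the random system. Some index is sampled twice with probability at most $T^2/m=o(1)$. Condition on $\omega$ and on distinct indices, and relabel these indices $1,\dots,T$. Put $\mu=H^{-1/4}$. Some pair has $|\langle\ve u_i,\ve u_j\rangle|>\mu$ with probability at most $2T^2e^{-\sqrt H/2}=o(1)$. Condition also on values of $(\ve u_i,y_i)_{i\le T}$ for which this does not occur. None of this conditioning affects $(\ve v,\ve s)$.

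Let $r=\lfloor H^{1/8}\rfloor\ge n^{1/(25d)}$. In Lemma~\ref{lem:indep},
\[
\delta\le CH^{-c_1d^2/16}\le Cn^{-c_1d/48},
\]
so $\delta T=o(1)$. The law $\cD$ of $(\xi_i)$ is therefore $(r,o(1))$-independent, and $(\xi_i)$ is independent of $\ve v$.

Each $M_k$ is now a fixed function of $\ve g_1,\dots,\ve g_{k\lambda}$. For fixed $\ve v$, integrating out the $\ve g_i^\perp$ gives a Markov chain with input $\ve w$, as in Theorem~\ref{thm:fool}. The actual law of $M_N$ given $\ve v$ is $\E_\cD\cN_\eta F_N$. If instead $\ve w\sim\gamma^T$, the $\ve g_i$ are independent standard Gaussian vectors. Hence $Q_k$ does not depend on $\ve v$.

Apply Lemma~\ref{lem:leak} with $\zeta=(\log n)^2$ and an integer $\ell$ satisfying $\zeta\le\ell\le Cn^{3c_0/d}$. Since $(F_k-e^\ell Q_k)_+\le F_k\ve 1\{F_k>e^\ell Q_k\}$, it gives $\E_{\ve v}\,\varepsilon_k\le e^{-\zeta}$ for every $k$. Also
\[
2\lambda+1296\,\ell^4/\eta^2\le n^{13c_0/d}\le r .
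\]
Theorem~\ref{thm:fool} now yields
\[
\E_{\ve v}\,d_{\rm TV}\big(\mathrm{law}(M_N|\ve v),Q_N\big)\le o(1)+14Ne^{-\zeta}=o(1).
\]

Let $\hat{\ve v}$ be the first $n_0$ coordinates of $\hat{\ve x}$. If $M_N$ is independent of $\ve v$, then $\PP(\|\hat{\ve v}-\ve v\|\le1/\sqrt2)\le e^{-n_0/4}$, by the standard bound on spherical caps. So this event has probability $o(1)$ in the actual process too. When $\|\ve x\|\le\sqrt2$, it contains the event $\|\hat{\ve x}-\ve x\|\le\|\ve x\|/2$.

Thus the success probability, conditioned on the event of Lemma~\ref{lem:system}, is $o(1)$. For large $C_0$, some system in that event has success probability at most $1/10$.
\end{proof}

\section{Small Samples}

Choosing $d$ to match the resources of the method gives a tradeoff between those resources and the number of iterations.

\begin{corollary}\label{cor:tradeoff}
For every $\beta\in(0,1/4)$ there is $c_2>0$ such that the following holds for large $n$. Let $\Lambda=\max\{\lambda,S/n,\log n\}\le n^{c_2}$ and $m\ge n^{\log n/\log\Lambda}$. Suppose an instance of Algorithm~\ref{alg:generic} reaches relative error $1/2$ with probability above $1/10$ on every row-normalized system with $\ve x\ne\ve 0$, $\|\ve c\|_0\le\beta m$, $\|\ve c\|_\infty\le2\|\ve x\|$ and $\sigma_\beta^2(A)\ge c_0m/n$. Then
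\[
N\ge n^{\,c_2\log n/\log\Lambda}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with the largest odd $d\le c_0\log n/\log\Lambda$. For small $c_2$, we have $d\ge C_0$ and $c_0d\ge c_2\log n/\log\Lambda$.
\end{proof}

The bound is superpolynomial whenever $\lambda=n^{o(1)}$ and $S=n^{1+o(1)}$. For polylogarithmic samples and $S=n\,\mathrm{polylog}(n)$, it is $n^{\Omega(\log n/\log\log n)}$. The corruptions are bounded, so boundedness alone does not make small samples sufficient.

Theorem~\ref{thm:main} also explains the role of \eqref{eq:hmr}. If $\alpha q\ge2\beta$, our systems have $\kappa\le d^{5d}/c_0$, which is a constant for fixed $d$. Hence, for fixed $\beta$, no method with $\lambda=n^{o(1)}$ and $S=n^{1+o(1)}$ has an iteration bound $f(\kappa)\,n^{a}$ valid for all $m$, for any function $f$ and constant $a$. Some assumption linking $\beta$ to the matrix is needed for every update rule.

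\section{Conclusion and Future Directions}

At any fixed rate of adversarial corruption, small uniform samples and nearly linear memory can force superpolynomially many iterations on tall systems. This happens even when RK on the uncorrupted rows has the optimal rate $1-\Theta(1/n)$.

Three questions remain open. First, Theorem~\ref{thm:main} covers samples of size up to $n^{c_0/d}$, while Remark~\ref{rem:easy} shows that size $O(n)$ suffices with unlimited computation. We do not know the worst-case behavior in between. Second, the proof uses $m\ge n^d$ to ensure that no row is read twice, and it says nothing about methods that revisit rows. Third, we have not tracked the dependence of the constants on $\beta$. Doing so would help locate the values of $(\beta,\kappa)$ at which a fixed polynomial iteration bound ceases to be possible.

\end{document}
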